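\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}
\title{Private synthetic data for all convex Lipschitz queries\\ and all $k$-means costs in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a dimension $d\ge2$. We give a polynomial time, $\eps_p$-differentially private algorithm that replaces $n$ points in the unit ball by a weighted set preserving the sum of every convex $1$-Lipschitz function up to additive error $\tilde O(n^{1-2/d}/\eps_p^{2/d})$. This one set preserves the $k$-means cost of all sets of centers in the ball, for all $k$ at once and with no multiplicative error. The bound is optimal up to logarithmic factors, and in the plane it is $\polylog(n)/\eps_p$. If a factor $1\pm\eps$ is allowed, we obtain $k$-means coresets with additive error $\tilde O(k(1/\eps)^{d/2-1}/\eps_p)$. Assuming local pseudorandom generators whose stretch exponent is linear in their locality, polynomial time coreset algorithms need additive error $(k/\eps)^{\Omega(d)}$ when $d$ is large and $\eps=\Theta(1/k^2)$.
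\end{abstract}

\section{Snapping in low dimensions}

One way to cluster with differential privacy is to publish a private summary of the data and pass it to a non-private algorithm. Nguyen \cite{Ngu20}, simplifying Ghazi, Kumar and Manurangsi \cite{GKM20}, obtains such a summary from a geometric fact. With $k(1/\eps)^{O(d)}\log(n/\eps)$ centers the clustering cost drops to an $\eps$ fraction of the optimum for $k$ centers, so one can snap the points to these centers and publish noisy counts. The price is a factor $1+\eps$ together with an additive error that grows with $k$ and $(1/\eps)^{O(d)}$. Other efficient constructions pay a similar price \cite{FFKN09,DHS24}. We determine, up to logarithmic factors, the additive error needed for $k$-means when no multiplicative error is allowed and $k$ is arbitrary.

\begin{defn}
Let $B$ be the Euclidean unit ball in $\R^d$. A dataset $D$ consists of $n$ points of $B$, and two datasets are neighbors if they differ by replacing one point. An algorithm $\mathcal A$ is $(\eps_p,\delta_p)$-private if $\Pr[\mathcal A(D)\in U]\le e^{\eps_p}\Pr[\mathcal A(D')\in U]+\delta_p$ for all neighbors $D,D'$ and events $U$. It is $\eps_p$-private if $\delta_p=0$.

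A \emph{synthetic dataset} $Q$ is a finite subset of $B$ with nonnegative weights summing to $n$. We regard $D$ and $Q$ as measures and write $Q(f)$ for the weighted sum of $f$. The $k$-means cost of a set $S$ of centers is $\cost(Q,S)=Q(\dist(\cdot,S)^2)$, and $OPT_k$ is the optimal cost of $D$ with $k$ centers. We call $Q$ an $(\eps,\Delta)$-\emph{coreset} for $k$-means if
\[
|\cost(Q,S)-\cost(D,S)|\le\eps\cost(D,S)+\Delta\qquad\text{for all }S\subset B\text{ with }1\le|S|\le k.
\]
\end{defn}

Throughout, $d\ge2$ is fixed and $\eps_p\in(0,1]$. Hidden constants, powers of logarithms and exponents of running times may depend on $d$. We assume that Laplace and Bernoulli variables can be sampled exactly. Put
\[
\Delta^*=n^{1-2/d}/\eps_p^{2/d}.
\]
Our main result, Theorem \ref{thm:main}, is a polynomial time $\eps_p$-private algorithm whose output has error $\tilde O(\Delta^*)$ on all convex $1$-Lipschitz functions simultaneously. The same bound follows for all $k$-means costs and for squared transport costs (Corollary \ref{cor:kmeans}), and it is nearly optimal (Claim \ref{cl:lower}). Section \ref{sec:mult} returns to the setting with multiplicative error.

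The closest earlier results that we know preserve all $1$-Lipschitz functions, for which the optimal error is $n^{1-1/d}/\eps_p^{1/d}$ \cite{BSV24,HVZ23}. Convexity thus squares the error per point. Faster rates are known for functions with bounded higher derivatives \cite{WJF16,DHZ26}, but clustering costs are not differentiable. Huang and Roth \cite{HR14} raised the problem of efficiently answering convex Lipschitz queries in a high dimensional, interactive setting, which we do not address. For large $d$, our exponent can be anticipated by chaining \cite{BBNS19} private multiplicative weights \cite{HR10} over nets of convex functions. That route takes exponential time and does not go below error $\sqrt n$.

The difficulty comes from kinks. Interpolation on a grid of spacing $h$ has error $O(h^2)$ for a smooth function, but it has error of order $h$ at a kink, and all the data may lie on one kink. We instead interpolate on simplices, possibly very thin, that are adapted to the data. To choose them it is enough to have a crude upper bound on the number of points in each simplex. As in \cite{Ngu20}, the geometric part of the argument does not involve privacy, and we begin with it.

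Let $\F$ be the set of convex functions $f:\R^d\to\R$ with $f(0)=0$ and all subgradients in $[-1,1]^d$. Up to an additive constant, every convex $1$-Lipschitz function on $B$ extends to a member of $\F$. For a finitely supported signed measure $\nu$, let $\|\nu\|_\F=\sup_{f\in\F}|\nu(f)|$. On a finite set containing $0$, the value vectors $(f_x)$ of members of $\F$ are described by the linear constraints
\[
f_0=0,\qquad g_x\in[-1,1]^d,\qquad f_y\ge f_x+\langle g_x,y-x\rangle .
\]
Hence we can maximize a linear functional over $\F$ in polynomial time.

Let $Y=(c/n)\mathbb Z^d\cap3B$ for a small constant $c$, and let $X=Y\cap2B$. Let $\Sigma$ be the set of full-dimensional simplices with vertices in $Y$. All three sets have size $n^{O(1)}$. For $\sigma\in\Sigma$ with vertices $v_0,\dots,v_d$ and centroid $\bar v$, define
\[
\gap_f(\sigma)=\frac1{d+1}\sum_i f(v_i)-f(\bar v).
\]
This is linear in $f$, and it is nonnegative for convex $f$. If $f$ is convex and $I_\sigma f$ is the affine function agreeing with $f$ at the vertices, then
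\begin{equation}\label{eq:gap}
0\le I_\sigma f(x)-f(x)\le(d+1)\gap_f(\sigma)\qquad\text{for }x\in\sigma .
\end{equation}
Indeed, $I_\sigma f-f$ is concave and nonnegative on $\sigma$, and $\bar v=\frac1{d+1}x+\frac d{d+1}x'$ for some $x'\in\sigma$.

The first claim treats a single function. It is a functional form of known coverings by Macbeath regions \cite{AFM17,AM18}. We include a short proof that uses Minty's change of variables \cite{Min62}.

\begin{claim}\label{cl:cover}
For every $F\in\F$ and $\eta\in[1/n,1]$, the ball $2B$ is covered by $O(\eta^{-d/2})$ simplices of $\Sigma$, each with diameter at most $\sqrt\eta$ and $\gap_F\le\eta$, such that every point lies in $O(1)$ of them.
\end{claim}

\begin{proof}
Let $G=F+\|\cdot\|^2$ and
\[
K_x=\{v:G(x+v)+G(x-v)-2G(x)\le\eta\}.
\]
This is a symmetric convex body with $\frac{\eta}{4\sqrt d}B\subset K_x\subset\sqrt\eta B$. Let $H_x$ be $G$ minus a supporting affine function at $x$. Then $H_x\ge0$ and $H_x(x)=0$, and by convexity $H_x\le t\eta$ on $x+tK_x$ for $t\in[0,1]$.

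If $y\in x+K_x/4$ and $v\in K_x/4$, then $H_x(y\pm v)\le\eta/2$, so $v\in K_y$. If $y\in x+K_x/16$, it follows that $x\in y+K_y/4$, and we can exchange the roles of $x$ and $y$. Therefore
\begin{equation}\label{eq:slow}
K_x/4\subset K_y\subset4K_x\qquad\text{whenever }y\in x+K_x/16 .
\end{equation}

Next consider the set of approximate subgradients
\[
P_x=\{p:G(y)\ge G(x)+\langle p,y-x\rangle-\eta\text{ for all }y\}.
\]
Its support function is $v\mapsto\inf_{t>0}(G(x+tv)-G(x)+\eta)/t$ \cite[\S23]{Roc70}. So the support function of $P_x-P_x$ at $v$ is
\[
\inf_{t>0}\frac{H_x(x+tv)+\eta}{t}+\inf_{t>0}\frac{H_x(x-tv)+\eta}{t}.
\]
If $v$ is on the boundary of $K_x$, then after changing its sign we may assume $H_x(x+v)\ge\eta/2$. The first ratio is at least $\eta$ for $t\le1$, and it is at least $\eta/2$ for $t\ge1$ by convexity. The second ratio is nonnegative. Thus $P_x-P_x\supset\frac\eta2K_x^\circ$, where $K^\circ$ is the polar body. The Rogers--Shephard inequality gives $\vol(P_x-P_x)\le4^d\vol(P_x)$, and John's theorem gives $\vol(K_x)\vol(K_x^\circ)=\Omega(1)$. Hence
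\begin{equation}\label{eq:vol}
\vol(P_x)\vol(K_x)=\Omega(\eta^d).
\end{equation}

Let $\Gamma=\{(x,p):x\in3B,\ p\in P_x\}$. Taking $y=x+p/\|p\|$ in the definition of $P_x$ shows that $\|p\|=O(1)$ on $\Gamma$. For $(x,p),(x',p')\in\Gamma$, adding the two defining inequalities gives $\langle p-p',x-x'\rangle\ge-2\eta$. If $x+p=x'+p'$, this says that $\|x-x'\|^2\le2\eta$. The map $(x,p)\mapsto(x,x+p)$ preserves volume, so $\vol(\Gamma)=O(\eta^{d/2})$ by Fubini's theorem.

By John's theorem there is a constant $\Lambda$ such that every symmetric convex body $K$ lies in a simplex contained in $\Lambda K$. Let $\lambda=1/(16(18\Lambda+1))$. Take a maximal set $Z\subset2B$ for which the bodies $z+\lambda K_z$, $z\in Z$, are disjoint. By \eqref{eq:slow} and \eqref{eq:vol}, the part of $\Gamma$ above each body has volume $\Omega(\eta^d)$. Thus $|Z|=O(\eta^{-d/2})$.

For $x\in2B$, maximality shows that $x+\lambda K_x$ meets some $z+\lambda K_z$. Applying \eqref{eq:slow} twice at a common point gives $K_x\subset16K_z$, so $x\in z+17\lambda K_z$. For each $z$, take a simplex between $z+18\lambda K_z$ and $z+18\Lambda\lambda K_z$. Move each vertex to the grid by a vector in $\lambda K_z$, which is possible because $\eta\ge1/n$ and $c$ is small. Comparing support functions, the resulting simplex $\sigma_z$ satisfies
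\[
z+17\lambda K_z\subset\sigma_z\subset z+K_z/16 .
\]
These simplices belong to $\Sigma$, cover $2B$ and have diameter at most $\sqrt\eta$. Since $0\le H_z\le\eta$ on $\sigma_z$, we have $\gap_F(\sigma_z)\le\gap_G(\sigma_z)=\gap_{H_z}(\sigma_z)\le\eta$. Finally, if $y\in\sigma_z$, then by \eqref{eq:slow} the body $z+\lambda K_z$ lies in $y+K_y$ and has volume at least $(\lambda/4)^d\vol(K_y)$. The bodies are disjoint, so this happens for $O(1)$ points $z$.
\end{proof}

We now find one way of snapping that works for all convex functions. A \emph{snapping rule} is a Markov kernel $T$ from $X$ to $Y$. We write $Tf(x)$ for the expectation of $f$ at the image of $x$, and $\nu T$ for the measure with $(\nu T)(f)=\nu(Tf)$. Our rule sends a point to a random vertex of a simplex containing it, as in dual quantization \cite{PW12}. The passage from one function to all functions is in the spirit of Chazelle and Welzl \cite{CW89}.

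We use Bronshtein's theorem \cite{Bro76}: a uniformly bounded, uniformly Lipschitz family of convex functions on a fixed cube has a $\tau$-net of size $\exp(O(\tau^{-d/2}))$ in the supremum norm. We also use the following Chernoff bounds for a sum $W$ of independent $[0,1]$ variables:
\[
\Pr[W\le\E W/2]\le e^{-\E W/8},\qquad\Pr[W\ge2\E W+t]\le e^{-t}.
\]
Given $\beta\in(0,1/2]$, let $L$ be a large constant times $\ln(n/\beta)$. Below, ``with high probability'' means with failure probability at most $(2n)^{O(1)}e^{-L}$.

\begin{cor}\label{cor:snap}
Let $\mu$ be a nonnegative measure on $X$ of mass at most $m$, where $m>0$, and let $N\in[1,n]$. A randomized polynomial time algorithm finds a snapping rule $T$ that moves each point by at most $N^{-1/d}$ and has the following properties with high probability.
\begin{enumerate}
\item[(a)] The rule has $O(NL)$ possible destinations, and $Tf\ge f$ for all $f\in\F$.
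\item[(b)] If a nonnegative measure $\nu$ on $X$ satisfies $\nu(\sigma)\le\mu(\sigma)+m/N$ for all $\sigma\in\Sigma$, then $\nu(Tf-f)=O(mN^{-2/d}L)$ for all $f\in\F$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\eta=N^{-2/d}$ and $w_\sigma=1+N\mu(\sigma)/m$. Introduce a variable $y_\sigma\ge0$ for each $\sigma\in\Sigma$ of diameter at most $\sqrt\eta$. For a large constant $C$, consider the constraints
\[
\sum_{\sigma\ni x}\frac{y_\sigma}{w_\sigma}\ge1\quad(x\in X),\qquad
\sum_\sigma y_\sigma\le CN,\qquad
\sum_\sigma y_\sigma\gap_f(\sigma)\le CN\eta\quad(f\in\F).
\]
Fix $F\in\F$. Set $y_\sigma=w_\sigma$ on the cover from Claim \ref{cl:cover} and $y_\sigma=0$ elsewhere. By bounded overlap, this satisfies the first two groups of constraints and the constraint for $F$. The last sum is bilinear in $(y,f)$, and the restriction of $\F$ to $Y$ is convex and compact. By the minimax theorem, some $y$ satisfies all the constraints. We can find it by the ellipsoid method, since we can optimize over $\F$.

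Round each $8Ly_\sigma$ independently to a neighboring integer $b_\sigma$ with the same expectation. With high probability,
\begin{equation}\label{eq:round}
\sum_\sigma b_\sigma=O(NL)\qquad\text{and}\qquad\sum_{\sigma\ni x}b_\sigma/w_\sigma\ge L\quad\text{for all }x\in X .
\end{equation}
Every gap of these simplices is at most $\sqrt d$. Consider the $O(L)$ thresholds $\tau=\eta,2\eta,4\eta,\dots$ up to $\sqrt d$. For each $\tau$, take a $\tau/4$-net of $\F$ on $[-3,3]^d$ consisting of members of $\F$. For $f'$ in this net, the sum of $b_\sigma$ over simplices with $\gap_{f'}(\sigma)\ge\tau/2$ has expectation $O(LN\eta/\tau)$. By a union bound, with high probability all these sums are
\[
O(LN\eta/\tau+\tau^{-d/2}+L)=O(LN\eta/\tau).
\]
Here we used $\tau^{1-d/2}\le\eta^{1-d/2}=N\eta$ and $N\eta\ge1$. If $f'$ is the net point for $f$, then $\gap_f(\sigma)\ge\tau$ implies $\gap_{f'}(\sigma)\ge\tau/2$. Also $\gap_f(\sigma)\le\eta+\sum_\tau\tau\,\mathbf 1[\gap_f(\sigma)\ge\tau]$. Hence
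\begin{equation}\label{eq:all}
\sum_\sigma b_\sigma\gap_f(\sigma)=O(N\eta L^2)\qquad\text{for all }f\in\F .
\end{equation}

To snap $x$, choose a simplex $\sigma\ni x$ with probability proportional to $b_\sigma/w_\sigma$. Then choose a vertex of $\sigma$ according to the barycentric coordinates of $x$. If no simplex is available, leave $x$ in place; this does not happen under \eqref{eq:round}. Part (a) follows from \eqref{eq:gap} and \eqref{eq:round}. For part (b), the hypothesis says that $\nu(\sigma)\le w_\sigma m/N$. So \eqref{eq:gap}, \eqref{eq:round} and \eqref{eq:all} give
\[
\nu(Tf-f)\le(d+1)\sum_\sigma\nu(\sigma)\frac{b_\sigma}{Lw_\sigma}\gap_f(\sigma)=O(m\eta L).\qedhere
\]
\end{proof}

\section{Clustering with no multiplicative error}

To apply Corollary \ref{cor:snap}, we need a public measure that bounds the data from above on every simplex. We may overestimate the total mass by a logarithmic factor. The loop below, which removes a set after a positive threshold test, comes from \cite{KMS21,PREM}. The use of subsampling to turn a one-sided guarantee into pure privacy comes from \cite{GKK24}.

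\begin{claim}\label{cl:dom}
There is a polynomial time $\eps_p$-private algorithm that takes a dataset $D$ with points in $X$ and outputs a nonnegative measure $\mu$ on $X$ of mass $O(nL+L^2/\eps_p)$. With high probability, $D(\sigma)\le\mu(\sigma)+O(L^3/\eps_p)$ for all $\sigma\in\Sigma$.
\end{claim}

\begin{proof}
Keep each point independently with probability $q=\eps_p/4$ to form $D'$. Let $n'=2qn+L$, $R=\lfloor\log_2|X|\rfloor+1=O(L)$ and $X_1=X$. Perform rounds $t=1,\dots,R$, stopping if $X_t$ is empty. In round $t$, let $\mu_t$ be the uniform measure of mass $2n'$ on $X_t$, and start with $U=X_t$. For each $\sigma\in\Sigma$ in a fixed order, test with fresh noise whether
\[
D'(\sigma\cap U)+\mathrm{Lap}(R)>\mu_t(\sigma\cap U)+RL .
\]
If so, replace $U$ by $U\setminus\sigma$. Let $U_t$ be the final value of $U$, and let $X_{t+1}=X_t\setminus U_t$. The output is $\mu=\frac2q\sum_t\mu_t$, which has the stated mass.

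For privacy, fix a sequence of test outcomes. It determines all the sets $U$ and the output. Adding a point $p$ to $D'$ cannot make a negative outcome more likely. It makes a positive outcome with $p\in\sigma\cap U$ more likely by a factor of at most $e^{1/R}$. There is at most one such outcome in each round, because $p$ then leaves $U$. So the probability of the sequence grows by a factor of at most $e$. Now let $\pi$ be its probability when we subsample only the $n-1$ points common to two neighboring datasets, keeping all parameters fixed. On either dataset its probability lies between $(1-q)\pi$ and $(1-q+eq)\pi$. The ratio of these two factors is at most $1+4q\le e^{\eps_p}$.

For accuracy, with high probability every noise variable has magnitude at most $RL$, we have $|D'|\le n'$, and $qD(\sigma)\le2D'(\sigma)+8L$ for all $\sigma$. The pieces removed in round $t$ are disjoint, and each has at least as much $D'$-mass as $\mu_t$-mass. Thus $\mu_t(X_{t+1})\le n'$, which means $|X_{t+1}|\le|X_t|/2$. It follows that the sets $U_t$ partition $X$. Each $\sigma$ was either removed in round $t$ or tested negative while $U\supset U_t$. In both cases $D'(\sigma\cap U_t)\le\mu_t(\sigma)+2RL$. Summing over $t$ gives $D(\sigma)\le\mu(\sigma)+(4R^2L+8L)/q$.
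\end{proof}

\begin{thm}\label{thm:main}
Fix $d\ge2$. There is an $\eps_p$-private algorithm for $n$ points in $B$ that runs in time polynomial in $n$ and $\log(1/\beta)$ and outputs a synthetic dataset $Q$ such that, with probability at least $1-\beta$,
\[
\|Q-D\|_\F=O\!\left(\frac{n^{1-2/d}}{\eps_p^{2/d}}\log^5(n/\beta)\right).
\]
In particular, this bounds $|Q(f)-D(f)|$ for all convex $1$-Lipschitz functions $f$ on $B$ simultaneously.
\end{thm}

\begin{proof}
Let $N_j=2^{-j}\eps_pn/L^2$, and let $C_0$ be a large constant. If $N_0<C_0$, then any fixed $Q$ has error $O(n)=O(L^2\Delta^*)$. Otherwise let $J=O(L)$ be the last index with $N_J\ge C_0$. We choose $C_0$ so that $\sum_{j\le J}N_j^{-1/d}\le1$. The algorithm has five steps.
\begin{enumerate}
\item Round each coordinate of each point toward zero to the grid, so that $D$ lies in $X\cap B$.
\item Run Claim \ref{cl:dom} with privacy $\eps_p/2$ to obtain $\mu$.
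\item Apply Corollary \ref{cor:snap} to $\mu$, with $N=N_0$ and with $m$ a large constant times $nL$. Call the rule $T_0$, and let $V_0$ be the set of its destinations from $X\cap B$. For $j=1,\dots,J$, apply the corollary to the counting measure on $V_{j-1}$, with $N=N_j$ and $m=|V_{j-1}|$. Call the rule $T_j$, and let $V_j$ be the set of its destinations from $V_{j-1}$.
\item Compute the measures $D_0=DT_0$ and $D_j=D_{j-1}T_j$. Release $\tilde D_j=D_j+\xi_j$, where $\xi_j$ puts an independent $\mathrm{Lap}(4(J+1)/\eps_p)$ weight on each point of $V_j$.
\item Form the signed measure
\[
\hat D=\tilde D_J+\sum_{j=1}^J(\tilde D_{j-1}-\tilde D_{j-1}T_j).
\]
Output a synthetic dataset $Q$ on $X\cap B$ minimizing $\|Q-\hat D\|_\F$.
\end{enumerate}
The rules together move a point by at most $1$. Hence every $V_j$ lies in $X$, and the steps are well defined. Step 5 is a linear program with an efficient separation oracle, so the running time is polynomial.

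Step 3 depends on the data only through $\mu$. For any fixed rules, replacing a point changes each $D_j$ by at most $2$ in $\ell_1$. Thus step 4 is $\eps_p/2$-private and the algorithm is $\eps_p$-private.

We now bound the error. With probability at least $1-\beta$, all the high probability events above hold and every weight of every $\xi_j$ has magnitude $O(L^2/\eps_p)$. Note that $\Delta^*\ge1/\eps_p\ge1$, because $\eps_pn\ge1$.

In step 1, the dataset changes by $O(1)$ in $\|\cdot\|_\F$. From now on $D$ denotes the rounded dataset.

In step 2, the mass of $\mu$ is $O(nL)$. The additive term $O(L^3/\eps_p)$ is at most $m/N_0$ for the value of $m$ used to build $T_0$.

In step 3, Corollary \ref{cor:snap}(b) therefore applies to $\nu=D$, and
\[
\|D_0-D\|_\F=O(nL^2N_0^{-2/d})=O(L^4\Delta^*).
\]
For $j\ge1$ we have $|V_{j-1}|=O(N_jL)$. Applying part (b) to the counting measure gives
\begin{equation}\label{eq:level}
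\sum_{v\in V_{j-1}}|T_jf(v)-f(v)|=O(L^2N_j^{1-2/d})\qquad\text{for all }f\in\F .
\end{equation}

In steps 4 and 5, the sum defining $\hat D$ would telescope to $D_0$ if there were no noise. Hence
\[
(\hat D-D_0)(f)=\xi_J(f)+\sum_{j=1}^J\xi_{j-1}(f-T_jf).
\]
The first term is $O(L^3/\eps_p)$, since $|V_J|=O(L)$ and $|f|=O(1)$ on $X$. By \eqref{eq:level}, each other term is $O(L^4N_0^{1-2/d}/\eps_p)=O(L^4\Delta^*)$. So $\|\hat D-D\|_\F=O(L^5\Delta^*)$. Finally, $D$ is feasible in step 5, and therefore $\|Q-D\|_\F\le2\|\hat D-D\|_\F$.

The last assertion of the theorem follows because $D$ and $Q$ have equal mass, so additive constants cancel.
\end{proof}

\begin{cor}\label{cor:kmeans}
Let $Q$ be the output of Theorem \ref{thm:main}. With probability at least $1-\beta$, all of the following hold with $\Delta=O(\Delta^*\log^5(n/\beta))$.
\begin{enumerate}
\item[(a)] For every $k$, the set $Q$ is a $(0,\Delta)$-coreset for $k$-means.
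\item[(b)] For every $k$, every $\alpha$-approximate $k$-means solution $S\subset B$ for $Q$ has $\cost(D,S)\le\alpha\,OPT_k+(\alpha+1)\Delta$.
\item[(c)] For every synthetic dataset $\nu$, we have $|W_2^2(Q,\nu)-W_2^2(D,\nu)|\le\Delta$. Here $W_2^2$ is the minimum total squared distance of a fractional assignment between two measures.
\end{enumerate}
\end{cor}

\begin{proof}
For a finite set $S\subset B$ and any real numbers $\psi_c$,
\[
\min_{c\in S}\left(\|x-c\|^2-\psi_c\right)=\|x\|^2-\max_{c\in S}\left(2\langle x,c\rangle-\|c\|^2+\psi_c\right).
\]
This is a difference of two convex $2$-Lipschitz functions on $B$. Its sums over $Q$ and $D$ thus differ by at most $4\|Q-D\|_\F$. Taking $\psi=0$ proves (a), and (b) follows. For (c), let $S$ be the support of $\nu$. By linear programming duality, $W_2^2(D,\nu)$ is the maximum over $\psi$ of $\nu(\psi)$ plus the sum of the displayed function over $D$. The same holds for $Q$.
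\end{proof}

Part (c) covers $k$-means with prescribed cluster sizes, with points allowed to be split. A standard reconstruction argument shows that the error is nearly optimal already for part (a), and hence also for Theorem \ref{thm:main}.

\begin{claim}\label{cl:lower}
Let $n\ge1/\eps_p$ and $\delta_p\le\eps_p/20$. Suppose that, with probability at least $0.9$, an $(\eps_p,\delta_p)$-private algorithm estimates $\cost(D,S)$ within $\Delta$ for all nonempty finite $S\subset B$. Then $\Delta=\Omega(\Delta^*)$, regardless of the running time.
\end{claim}

\begin{proof}
Let $g=\lfloor1/\eps_p\rfloor$ and $m=\lfloor n/g\rfloor$. Choose points $a_*$ and $a_{i,b}$, for $i\le m$ and $b\in\{0,1\}$, in $B$ at pairwise distance at least $h=\Omega(m^{-1/d})$. For $u\in\{0,1\}^m$, let $D_u$ have $g$ copies of each $a_{i,u_i}$ and its remaining points at $a_*$. Let $S_u=\{a_*\}\cup\{a_{i,u_i}:i\le m\}$. Then $\cost(D_u,S_u)=0$ and $\cost(D_u,S_v)\ge gh^2\|u-v\|_1$.

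Choose $u$ uniformly, and guess the $v$ for which $S_v$ has the smallest estimated cost. If $\Delta\le mgh^2/20$, then with probability at least $0.9$ at most $m/10$ bits are wrong. The expected fraction of wrong bits is then at most $0.19$. By group privacy, the guess is $(1,e/20)$-private with respect to each bit. So each bit is wrong with probability at least $(1-e/20)/(1+e)>0.23$. Hence $\Delta>mgh^2/20=\Omega(\Delta^*)$.
\end{proof}

\section{Clustering with small multiplicative error}\label{sec:mult}

For a given $k$, a multiplicative error removes the polynomial dependence on $n$. We partition the data with a private quadtree that refines its heaviest cells, as in \cite{GHK23}, and apply Theorem \ref{thm:main} in each leaf.

\begin{thm}\label{thm:mult}
Fix $d\ge2$. For $n\ge2$, $k\le n$ and $\eps\in(0,1)$, there is a polynomial time $\eps_p$-private algorithm that, with probability at least $1-1/n^2$, outputs an $(\eps,\Delta)$-coreset for $k$-means with
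\[
\Delta=k\,(1/\eps)^{d/2-1}\polylog(n)/\eps_p .
\]
\end{thm}

\begin{proof}
Let $\ell=\lceil\log_2n\rceil$. First round the points to the grid $Y'=\frac1n\mathbb Z^d\cap B$, which changes every cost by $O(1)$. Then proceed as follows.
\begin{enumerate}
\item Use the Laplace mechanism with privacy $\eps_p/2$ to count the points in all dyadic cubes of $[-1,1]^d$ at levels $0,\dots,\ell$. With probability at least $1-1/(2n^2)$, all errors are at most $\theta=O(\ell^2/\eps_p)$.
\item Start with the root active. At each level before the last, split the $K=3^dk$ active cubes with the largest noisy counts, or all active cubes if there are fewer. Their children become active and the other active cubes become leaves. All active cubes at the last level are leaves. Discard leaves containing no point of $Y'$.
\item For each leaf $A$, add $\theta$ to its noisy count, round up and clip to $[1,n]$ to obtain $n_A$. Fix a point $a_A\in A\cap Y'$. Bring the data in $A$ to size $n_A$ by adding copies of $a_A$, or by keeping the first $n_A$ points in a fixed order.
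\item Let $r_A$ be the side of $A$. Apply Theorem \ref{thm:main} to this dataset, rescaled from the ball of radius $\sqrt d\,r_A$ about $a_A$. Use privacy $\eps_p/4$ and a sufficiently small $\beta=n^{-O(1)}$. Replace the result by a closest nonnegative measure $Q_A$ of mass $n_A$ on $A\cap Y'$, in the rescaled norm. This at most doubles the error.
\item Output $\sum_AQ_A$, scaled to mass $n$.
\end{enumerate}
Given the noisy counts, replacing one point causes at most two replacements in total in the datasets of step 3. So the algorithm is $\eps_p$-private. Assume that steps 1 and 4 succeed, and let $t_A$ be the number of data points in $A$.

In step 2, we create $O(k\ell)$ leaves. At a level with side $r$, at most $K$ cubes equal or touch a cube containing an optimal center. The other cubes hold at most $OPT_k/r^2$ points in total. The cubes that we split hold at least as many points as any $K$ active cubes, less $2K\theta$. Hence the leaves of any level before the last hold at most $OPT_k/r^2+2K\theta$ points. At the last level $nr^2=O(1)$. Therefore
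\begin{equation}\label{eq:leaves}
\sum_At_Ar_A^2=O(\ell\,OPT_k+k\theta).
\end{equation}

In step 3, we have $t_A\le n_A\le t_A+2\theta+1$. The padding and the scaling in step 5 thus change every cost by $O(k\ell\theta)$.

For step 4, fix $S\subset B$ with $|S|\le k$, and put $R_A=\dist(a_A,S)+r_A=O(1)$. Only centers within $O(R_A)$ of $a_A$ can serve a point of the ball used for $A$. On that ball, $\dist(\cdot,S)^2$ is therefore a difference of two convex $O(R_A)$-Lipschitz functions, as in Corollary \ref{cor:kmeans}. For any $\gamma\in(0,1)$, the weighted AM--GM inequality bounds the error in $A$ by
\[
O(\ell^5)\,r_AR_A\,n_A^{1-2/d}\eps_p^{-2/d}\le O(\ell^5)\,R_A^2\left(\gamma n_A+\gamma^{1-d/2}/\eps_p\right).
\]
By the triangle inequality, \eqref{eq:leaves} and $OPT_k\le\cost(D,S)$, we have $\sum_An_AR_A^2=O(\ell\cost(D,S)+k\ell\theta)$. Sum over the leaves, and take $\gamma$ to be a small constant times $\eps/\ell^6$.
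\end{proof}

Without a limit on running time, the exponent need not grow with $d$. Applying the mechanism of \cite{PREM} to a net of $n^{O(k)}$ solutions gives additive error $\tilde O(k/(\eps\,\eps_p))$ under approximate privacy, with logarithms in $1/\delta_p$ suppressed. We show that for efficient algorithms it must grow, under a cryptographic assumption. Ghazi et al.\ \cite{GGK26}, building on \cite{UV11}, proved hardness of private coresets when the dimension grows. Here the dimension is constant, and the algorithm has enough time to enumerate a fine grid.

An $(r,s)$-\emph{generator} is a family of maps $\{0,1\}^M\to\{0,1\}^{\lceil M^s\rceil}$ in which each output bit depends on $r$ input bits, and whose output on a uniform seed is indistinguishable from uniform for polynomial size circuits. Goldreich's construction \cite{Gol00} is conjectured to give such generators with $s=\Omega(r)$; see \cite{AL18}. The proof below uses the known phenomenon that a sufficiently private algorithm has nearly the same output distribution on different random samples \cite{BGH23}.

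\begin{thm}\label{thm:hard}
Suppose an $(r,s)$-generator exists for constants $r$ and $s\ge12$, and fix $d\ge2r$. There is a constant $c'>0$ such that the following holds for
\[
k=rM,\qquad\eps=c'/M^2,\qquad n=\lfloor M^{s/2-3}\rfloor .
\]
No polynomial time $(1,n^{-\omega(1)})$-private algorithm outputs an $(\eps,\eps n)$-coreset for $k$-means with probability at least $1-1/n$, on all datasets and for all large $M$.
\end{thm}

\begin{proof}
Let $m=\lceil M^s\rceil$. We may assume that no output bit is constant. Place $2M$ equally spaced points $e_{i,b}$ on the unit circle, for $i\le M$ and $b\in\{0,1\}$, with $e_{i,0}$ next to $e_{i,1}$.

We encode $y\in\{0,1\}^m$ as a list $x(y)$ of $m$ points. Suppose that output bit $j$ reads positions $i_1,\dots,i_r$. Choose, uniformly and independently for each $j$, an assignment $a\in\{0,1\}^r$ on which this bit equals $y_j$. The $j$th point is
\[
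r^{-1/2}(e_{i_1,a_1},\dots,e_{i_r,a_r})\in(\R^2)^r\subset\R^d .
\]
For a seed $u$, let $S_u$ consist of the $rM$ centers that equal $r^{-1/2}e_{i,1-u_i}$ in one block, for some $i$, and are zero elsewhere. The point above has cost $1-1/r$ if $a_t\ne u_{i_t}$ for some $t$. If $a$ agrees with $u$, its cost is $1-1/r+\eta$, where $\eta=\frac2r(1-\cos(\pi/M))=\Theta(M^{-2})$. Choose $c'$ so that $2^{-r-1}\eta\ge25\eps$.

Suppose the algorithm exists, with $\delta_p=n^{-\omega(1)}$. Given a list $x$ of $m$ points, run it on a uniformly random $n$-subset of the list. Draw one point from its output according to the weights, and round that point to a fixed $\eps/4$-net $W\subset B$ of polynomial size. Let $q(x)$ be the resulting distribution on $W$. By amplification by subsampling, this procedure is $(\eps',\delta')$-private with $\eps'=2n/m$ and $\delta'=n\delta_p/m$.

Given $y$, our distinguisher forms $x=x(y)$ and $\bar x=x(\bar y)$, where $\bar y$ is the complement of $y$. By repeated sampling, it estimates $\|q(x)-q(\bar x)\|_1$ within $\eps/2$ in polynomial time. It accepts if the estimate exceeds $\eps$.

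First let $y$ be the output on seed $u$. With probability $1-o(1)$, at least a $2^{-r-1}$ fraction of the assignments in $x$ agree with $u$. None in $\bar x$ do. So the average costs of $x$ and $\bar x$ for $S_u$ differ by at least $25\eps$. The cost of a point lies in $[0,4]$ and is $4$-Lipschitz on $B$. Passing from either list to its distribution $q$ thus changes the average cost by at most $5\eps+4/n+\eps\le7\eps$. The three terms come from the coreset error, its failure probability and the rounding. Hence $\|q(x)-q(\bar x)\|_1\ge11\eps/4$.

Now let $y$ be uniform. Then $x$ has independent entries, and $\bar x$ has the same distribution as $x$. Let $x^{(j)}$ be $x$ with entry $j$ resampled. For $w\in W$, privacy gives $q_w(x)-q_w(x^{(j)})\le\eps'q_w(x)+\delta'$. By the Efron--Stein inequality,
\[
\Var q_w(x)\le\sum_j\E\bigl(q_w(x)-q_w(x^{(j)})\bigr)_+^2\le2m(\eps')^2\,\E[q_w(x)^2]+2m(\delta')^2 .
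\]
Since $2m(\eps')^2\le1/2$, rearranging gives $\sqrt{\Var q_w(x)}\le2\sqrt m\,(\eps'\,\E q_w(x)+\delta')$. Summing over $w$,
\[
\E\|q(x)-\E q(x)\|_1\le\frac n{\sqrt m}\,(4+2|W|\delta_p)=O(M^{-3})=o(\eps).
\]
The same holds for $\bar x$. By Markov's inequality, $\|q(x)-q(\bar x)\|_1<\eps/2$ with probability $1-o(1)$. The distinguisher therefore has advantage $1-o(1)$, a contradiction.
\end{proof}

If generators with $s=\Omega(r)$ exist, take $r=\lfloor d/2\rfloor$. For every large fixed $d$, the excluded additive error is then $\eps n=\Theta(M^{s/2-5})=(k/\eps)^{\Omega(d)}$. Thus, under this assumption, an exponent linear in $d$ as in \cite{Ngu20} and Theorem \ref{thm:mult} is unavoidable for efficient $k$-means coresets. The lower bound uses $\eps=\Theta(1/k^2)$, and it does not determine the best constant in that exponent.

\end{document}
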